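\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rhat}{\hat r}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Distribution-Free Control of Pairwise Risk at Level $\alpha$\\
from $1/\sqrt{\alpha}$ Calibration Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration set of $n$ points contains about $n^2/2$ pairs, but high-probability risk control for a learned metric treats it as only $n/2$ observations. We show that, for the risk of a false match, the quadratic sample size can be recovered with no assumption on the distribution or the metric. Our rule accepts a test pair if its two points are closer to each other than to any calibration point, and closer than the $m$th pair of the greedy matching of the calibration set. Every integer moment of its risk is at most that of a sum of $m$ squared uniform spacings, and the risk exceeds $2m/n^2$ only by lower-order terms as $m$ grows. It follows that a false match rate $\alpha$ can be guaranteed with confidence $1-\delta$ from $(1+o(1))\log(1/\delta)/\sqrt\alpha$ points, and we show that this constant is optimal. For small $\alpha$, we also determine, up to universal constants, how many points are needed to perform nearly as well as an oracle threshold. Lastly, we give extensions to rules that use the triangle inequality and to risks involving more than two test points.
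\end{abstract}

\section{Introduction}

Learned metrics are widely used to decide whether two faces, voices or records belong to the same individual. The costly error in these systems is the false match, and operators often require its rate to be one in a million or less. Such a rate is usually estimated by comparing every individual in a holdout set with every other, so that a few thousand people supply millions of comparisons.

These comparisons are dependent, and rigorous methods discount them heavily. Bates, Angelopoulos, Lei, Malik and Jordan \cite[Section 6]{bates} calibrate a learned metric with a tail bound for U-statistics whose effective sample size is $n/2$. To guarantee a rate of $10^{-6}$ with confidence $99.9\%$, their method needs $13.8$ million individuals. A better tail bound would not help. The population may contain a rare \emph{wolf}, an individual who matches everyone, and a threshold computed from the holdout set cannot react to a wolf that the holdout set does not contain.

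A wolf can, however, be recognized when it arrives, because it also matches the calibration points. This raises a question about the guarantee of \cite{bates}. If the deployed rule may consult the calibration set, can $n$ points do the work of order $n^2$ independent pairs? We show that they can. In the example above, $9{,}000$ individuals suffice.

Formally, a \emph{verification rule} is a function $\T:\X\times\X\to[0,1]$ giving the probability that a pair is accepted as a match. Observations of two unrelated individuals are independent draws from a distribution $P$, so the \emph{risk} of the rule is $R(\T)=\int \T\,d(P\otimes P)$. We use the criterion of \cite{bates}.

\begin{definition}[Valid procedure]
A procedure that computes a rule $\T$ from an i.i.d.\ sample $X_1,\dots,X_n\sim P$, and possibly from independent randomness, is \emph{$(\alpha,\delta)$-valid} if $\PP(R(\T)\le\alpha)\ge1-\delta$ for every $P$.
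\end{definition}

\subsection*{Related work}

For a single test point, the theory of tolerance regions \cite{wilks,vovk} shows that the mass below the $m$th smallest of $n$ continuous scores is distributed as a sum of $m$ uniform spacings. For pairs, the bound in \cite{bates} builds on Hoeffding's treatment of U-statistics \cite{hoeffding}, and conformal risk control \cite{crc} bounds the expected risk with a correction of about $4/n$. Neither reaches levels below order $1/n$. Approximate confidence intervals for false match rates are reviewed in \cite{fogliato}.

The closest work is that of Khazem \cite{khazem}, who studies distribution-free verification with one calibration image per identity, singles out thresholds computed from the calibration data alone, and asks for the smallest level at which a rule is nontrivial. The false-accept rate is defined there as an average over calibration sets. We claim no novelty for statements about this average, or for the observation that thresholds are limited to levels of order $1/n$. An average risk of order $1/n^2$ is obtained at once by ranking the test pair among all pairs of the $n+2$ points. Markov's inequality makes that rule $(\alpha,\delta)$-valid, but it then needs about $\sqrt{2/(\alpha\delta)}$ points and uses only a fraction $\delta$ of the permitted risk. We will see that its risk need not concentrate, so a different rule is required.

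The term wolf comes from speaker recognition \cite{doddington}. Normalizing scores against a cohort is standard in that field \cite{auckenthaler}, and input-dependent thresholds were proposed against wolves in \cite{inuma}, with a guarantee when the score distributions are known. Our main proof counts the ways in which a sample can be split into calibration and test points. This strategy is familiar from scenario optimization \cite{campi} and sample compression \cite{bousquet}, and our encoding is similar in spirit to the Kleitman--Winston algorithm \cite{kw}. One of our lower bounds follows the pattern of those for uniformity testing \cite{paninski,dgpp}.

\subsection*{Our contribution}

Our main result is a counterpart of Wilks' formula for pairs, in which the spacings are squared (Theorem~\ref{thm:moments}). We complement it with a tail bound showing that almost all of the permitted risk can be used (Theorem~\ref{thm:tail}). We then prove two optimality results among all procedures. The smallest useful calibration set has size $(1+o(1))\log(1/\delta)/\sqrt\alpha$ (Theorem~\ref{thm:smallest}). For small $\alpha$, the size needed to come within $\epsilon$ of an oracle threshold is of order
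\[
\frac1{\sqrt\alpha}\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}+\frac{\log(1/\delta)}{\sqrt\epsilon}\right)
\]
(Theorem~\ref{thm:minimax}).

\section{Greedy Matching Calibration}

This section defines the rule and states the comparison that bounds its risk.

\subsection{Setting and notation}

Let $d:\X\times\X\to(-\infty,\infty]$ be a symmetric score fitted on separate training data. We call its values distances, although we do not assume the triangle inequality. All scores and procedures are jointly measurable. A \emph{threshold rule} has the form $\ind{d(x,x')\le\rhat}$ or $\ind{d(x,x')<\rhat}$, where $\rhat$ does not depend on the test pair.

Two observations of the same individual form a \emph{genuine pair}. Its law $G$ is arbitrary, except that both marginals equal $P$. The \emph{power} of a rule is $\beta(\T)=\int\T\,dG$. We write
\[
N=\binom{n+2}{2},
\]
and we let $D_1,\dots,D_{n+1}$ be the lengths of the intervals into which $n$ independent uniform points cut $[0,1]$.

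\subsection{The procedure}

Sort the pairs of calibration points by distance, breaking ties uniformly at random. Take the first pair, delete its two points, and repeat. The resulting sequence of disjoint pairs is the \emph{greedy matching}. For an integer $1\le m\le n/2$, let $\rhat_m$ be the distance of its $m$th pair. Let $\rho(x)=\min_{i\le n}d(x,X_i)$, and define
\begin{equation}\label{eq:rule}
\T_m(x,x')=\mathbf 1\big\{d(x,x')<\min\big(\rhat_m,\ \rho(x),\ \rho(x')\big)\big\}.
\end{equation}
We call the comparison with $\rho$ \emph{screening}. It protects against wolves among the test points, at the price of one nearest-neighbor query for each of them. The matching protects against wolves among the calibration points, since each point is counted at most once.

\begin{theorem}[A Wilks inequality for pairs]\label{thm:moments}
For every score $d$, every distribution $P$ and every integer $j\ge1$,
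\[
\E\big[R(\T_m)^j\big]\le \E\big[(D_1^2+\dots+D_m^2)^j\big].
\]
In particular, $\E[R(\T_m)]\le m/N$. If $m=1$, $P$ is uniform on $[0,1]$ and $d(x,x')=\max(x,x')$, then equality holds for all $j$.
\end{theorem}

Appendix~\ref{app:proofs} contains the proofs of this and all later results. The variable on the right is a partial sum of Greenwood's statistic \cite{greenwood}. It appears because $\E[R(\T_m)^j]$ is the probability that $j$ independent test pairs are all accepted. We show that accepted test pairs can be located among the $n+2j$ points from a short description, and that the number of descriptions is the number of ways to split $j$ into $m$ ordered parts $j_a\ge0$ and choose a perfect matching of $2j_a$ points for each. This number does not depend on $n$.

\begin{remark}
Suppose that independent draws can come from the same individual, and that calibration identities are recorded. Set the distance to $\infty$ for equal identities when forming the greedy matching, and leave $\rho$ unchanged. Our risk bounds then hold for the probability that an independent pair is accepted and has different identities. To see this, apply them to the modified score on the space of labeled points, and note that ignoring labels can only decrease $\rho$.
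\end{remark}

\section{Tail Bounds for the Risk}

We next explain how to choose $m$ so that $\T_m$ is $(\alpha,\delta)$-valid.

\subsection{Illustrative case: the closest pair}

When $m=1$, the threshold is the smallest distance in the calibration set. Markov's inequality gives the following.

\begin{corollary}[Validity of the closest-pair rule]\label{cor:one}
For every integer $j\ge1$, $\PP(R(\T_1)>\alpha)\le(2j)!/(n^2\alpha)^j$. If $n\sqrt\alpha\ge2$, then
\[
\PP\big(R(\T_1)>\alpha\big)\le5\,(1+n\sqrt\alpha)^{1/2}\,e^{-n\sqrt\alpha}.
\]
\end{corollary}

Taking $j=4$ gives the figure of $9{,}000$ quoted in the introduction.

\subsection{The general case}

For large $m$, the high moments in Theorem~\ref{thm:moments} are driven by rare events, and we obtain a better tail bound by treating these separately. Call a perfect matching of $\{1,\dots,2i\}$ \emph{indecomposable} if no set $\{1,\dots,k\}$ with $0<k<2i$ is a union of its pairs. Let $I_i$ be the number of such matchings, so that $I_1,\dots,I_6$ are $1,2,10,74,706,8162$.

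\begin{theorem}[Validity of greedy matching calibration]\label{thm:tail}
Let $L\ge1$ be an integer and let $\theta>0$ satisfy $\sum_{i=1}^LI_i\theta^i<1$. For every $d$, $P$ and $q$,
\begin{equation}\label{eq:tail}
\PP\big(N R(\T_m)\ge q\big)\le e^{-\theta q}\Big(1-\sum_{i=1}^LI_i\theta^i\Big)^{-m}+mI_{L+1}\theta^{L+1}.
\end{equation}
Consequently, for $\delta\in(0,1)$ and $\tau=\log(2/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
R(\T_m)\le\frac{m+11\sqrt{m\tau}+10\tau^2}{N}.
\end{equation}
\end{theorem}

For fixed $\delta$ and $m\to\infty$, the choice $L=2$ and $\theta=\sqrt{2\log(1/\delta)/(5m)}$ improves the numerator to $m+(1+o(1))\sqrt{10m\log(1/\delta)}$. At a given risk level, this is the relative margin that the Chernoff bound requires for $N/5$ independent pairs. In this sense the effective sample size is about $n^2/10$.

In practice one takes the largest $m$ that is certified either by \eqref{eq:tail} or by Theorem~\ref{thm:moments} with Markov's inequality. This choice does not depend on the data. Table~\ref{tab:values} gives some valid choices.

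\begin{table}[ht]
\centering
\begin{tabular}{rrcl}
\toprule
$n$ & $m$ & $m/(N\alpha)$ & certified by\\
\midrule
$4{,}000$ & $1$ & $0.12$ & Theorem~\ref{thm:moments}, $j=2$\\
$8{,}000$ & $10$ & $0.31$ & Theorem~\ref{thm:moments}, $j=4$\\
$50{,}000$ & $1{,}000$ & $0.80$ & \eqref{eq:tail}, $L=5$, $\theta=0.025$\\
\bottomrule
\end{tabular}
\caption{\textbf{Valid choices for $\alpha=10^{-6}$ and $\delta=0.1$.} The third column is the nominal fraction of the permitted risk that is used. At these levels a threshold rule needs $4.6$ million points.}
\label{tab:values}
\end{table}

\subsection{Comparison with ranking among all pairs}

The conformal rule $\T^{\rm rank}_m$ accepts $(x,x')$ when fewer than $m$ of the other $N-1$ pairs among the $n+2$ points have distance at most $d(x,x')$. By exchangeability, its expected risk is also at most $m/N$. It does not satisfy a bound like \eqref{eq:explicit}.

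\begin{prop}[The rank rule does not concentrate]\label{prop:rank}
Let $P$ be uniform on $[0,1]$ and let $d(x,x')=\min(x,x')+n^{-2}\max(x,x')$. If $m,n\to\infty$ with $m\le n$, then for every $s>0$,
\[
\liminf\ \PP\big(NR(\T_m^{\rm rank})>sm\big)\ge e^{-s}.
\]
\end{prop}

In this range, and for fixed $\delta$, the rank rule is therefore valid for all scores only if $m\le(1+o(1))N\alpha/\log(1/\delta)$. The rule \eqref{eq:rule} allows $m=(1-o(1))N\alpha$.

\section{Power and Optimality}

A rule that rejects everything is valid, so we must also account for power. We first bound the cost of screening and then compare our rule with all other procedures.

\subsection{The cost of screening}

When $n\alpha$ is not small, screening against every calibration point rejects too many genuine pairs. To handle this case, assign the calibration points independently and uniformly to $K$ batches. Compute $\rhat_m$ after setting distances between different batches to $\infty$. Let $\rho_\kappa(x)$ be the distance from $x$ to the nearest point of batch $\kappa$, or $\infty$ if the batch is empty. We screen against one random batch:
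\[
\T_{m,K}(x,x')=\frac1K\sum_{\kappa=1}^K\mathbf 1\big\{d(x,x')<\min\big(\rhat_m,\rho_\kappa(x),\rho_\kappa(x')\big)\big\}.
\]
The choice $K=1$ gives $\T_m$.

\begin{prop}[Risk and power with batches]\label{prop:power}
The upper bounds of Theorems~\ref{thm:moments} and~\ref{thm:tail} hold with $R(\T_{m,K})/K$ in place of $R(\T_m)$. Moreover, let $r\in\mathbb R$, let $a=(P\otimes P)(d\le r)$, and suppose that $\mu=\binom n2a/K<m$. There is a random variable $\Delta\ge0$ with $\E[\Delta]\le2na/K$ such that
\[
\PP\big(\beta(\T_{m,K})\ge G(d\le r)-\Delta\big)\ge1-\exp\Big\{-\frac{(m-\mu)^2}{2m}\Big\}.
\]
\end{prop}

For instance, take $n=8{,}000$, $K=1$ and $a\le10^{-6}$. Screening then removes at most $1.6\%$ of genuine pairs from those with $d\le r$, on average, whatever $P$ and $G$ may be.

\subsection{The smallest useful calibration set}

Call $(P,G)$ \emph{separated} if $G(d\le r)=1$ and $(P\otimes P)(d\le r)=0$ for some $r\in\mathbb R$. The score is then perfect, and $\T_1$ has power one almost surely. Let $n_0(\alpha,\delta)$ be the least $n$ such that, for every score, some $(\alpha,\delta)$-valid procedure has power one almost surely on all separated populations.

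\begin{theorem}[Optimality of the closest-pair rule]\label{thm:smallest}
Let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a metric and a separated population on which every $(\alpha,\delta)$-valid procedure satisfies $\E[G(\T=1)]\le\delta(1-\sqrt\alpha)^{-n}$. Consequently, as $\alpha,\delta\to0$,
\[
n_0(\alpha,\delta)=(1+o(1))\frac{\log(1/\delta)}{\sqrt\alpha}.
\]
\item[(b)] There are a metric and a separated population on which every $(\alpha,\delta)$-valid procedure that returns a threshold rule satisfies $\E[\beta(\T)]\le\delta(1-\alpha)^{-n/2}$.
\end{enumerate}
\end{theorem}

Part (b) records the wolf argument from the introduction. It shows that the requirement $n\approx2\log(1/\delta)/\alpha$ of the method in \cite{bates} cannot be improved among threshold rules.

\subsection{Competing with an oracle}

An oracle who knows $P$ and chooses a threshold with risk at most $a$ can approach the power
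\[
\beta^*(a)=\sup\{G(d\le r): r\in\mathbb R,\ (P\otimes P)(d\le r)\le a\}.
\]
We call a procedure \emph{$\epsilon$-efficient} if, for every $(P,G)$, it satisfies $\beta(\T)\ge\beta^*((1-\epsilon)\alpha)-\epsilon$ with probability at least $1/2$. Let $n^*(\alpha,\delta,\epsilon)$ be the least $n$ such that, for every score, some procedure is both $(\alpha,\delta)$-valid and $\epsilon$-efficient.

\begin{theorem}[Sample complexity of verification]\label{thm:minimax}
There are universal constants $c,C>0$ with the following property. Let $\delta,\epsilon\in(0,1/20]$ and $t=\log(1/\delta)$. If $0<\alpha\le\epsilon^4/t^2$, then
\[
\frac c{\sqrt\alpha}\Big(\frac{\sqrt t}\epsilon+\frac t{\sqrt\epsilon}\Big)\le n^*(\alpha,\delta,\epsilon)\le\frac C{\sqrt\alpha}\Big(\frac{\sqrt t}\epsilon+\frac t{\sqrt\epsilon}\Big).
\]
For all $\alpha\in(0,1)$, the upper bound holds after adding $C(t/\epsilon^3+t^2/\epsilon^2)$. Both upper bounds are attained by a rule $\T_{m,K}$.
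\end{theorem}

The two terms correspond to the two error terms in \eqref{eq:explicit}. The first is what one would pay if all pairs were independent. The second is the price of dependence: a group of mutually similar individuals with mass $t/n$ is missed with probability about $e^{-t}$, and it contributes $t^2/n^2$ to the risk.

\section{Other Rules and Risks}

Counting arguments of the same kind apply in two neighboring settings.

\subsection{Verification with a true metric}

If $d$ satisfies the triangle inequality, any two points close to a wolf are close to each other, and the calibration set can detect this. Screening can then be replaced by halving the threshold.

\begin{prop}[Half the closest distance]\label{prop:metric}
Let $d$ be a metric and let $\T(x,x')=\ind{d(x,x')<\rhat_1/2}$. For every $P$ and every integer $j\ge1$, $\E[R(\T)^j]\le\E[(4D_1)^{2j}]$.
\end{prop}

Corollary~\ref{cor:one} therefore holds for this rule with $n/4$ in place of $n$. The factor $1/2$ cannot be increased, because in the example for Theorem~\ref{thm:smallest}(b) genuine pairs have distance $1$ and $\rhat_1=2$.

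\subsection{Risks involving several test points}

Let $d$ be a symmetric score on $\X^k$, and let the risk be the probability of accepting $k$ independent draws from $P$. Accept a test tuple when its score is strictly smaller than that of every other $k$-subset of the $n+k$ points.

\begin{prop}[Risk control for tuples]\label{prop:tuples}
For every $P$ and every integer $j\ge1$, this rule satisfies $\E[R(\T)^j]\le\E[(kD_1)^{kj}]$. It is $(\alpha,\delta)$-valid whenever $n\ge ek(\log(1/\delta)+k)\,\alpha^{-1/k}$.
\end{prop}

\section{Discussion}

For false matches, the effective sample size $n/2$ is a limitation of threshold rules. A rule that keeps the calibration set can use order $n^2$ pairs, under the same assumptions and with the same form of guarantee. Screening requires that a test point can be compared with calibration points without knowing its label, so our method does not cover the ranking loss of \cite{bates}. Our results are theoretical, and two quantitative questions remain open. We have shown Theorem~\ref{thm:moments} to be sharp only for $m=1$. We have also not matched the additive term in Theorem~\ref{thm:minimax}, which can matter when $\alpha>\epsilon^4/t^2$.

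\begin{thebibliography}{99}\small
\bibitem{bates} S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik and M.~I.~Jordan, ``Distribution-free, risk-controlling prediction sets,'' \emph{Journal of the ACM}, vol.~68, 2021. arXiv:2101.02703.
\bibitem{wilks} S.~S.~Wilks, ``Determination of sample sizes for setting tolerance limits,'' \emph{Annals of Mathematical Statistics}, vol.~12, 1941.
\bibitem{vovk} V.~Vovk, ``Conditional validity of inductive conformal predictors,'' \emph{Asian Conference on Machine Learning}, 2012.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.
\bibitem{crc} A.~N.~Angelopoulos, S.~Bates, A.~Fisch, L.~Lei and T.~Schuster, ``Conformal risk control,'' arXiv:2208.02814, 2022.
\bibitem{fogliato} R.~Fogliato, P.~Patil and P.~Perona, ``Confidence intervals for error rates in 1:1 matching tasks: critical statistical analysis and recommendations,'' arXiv:2306.01198, 2023.
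\bibitem{khazem} S.~Khazem, ``Identities, not pairs: distribution-free false-accept control for embedding-based verification,'' arXiv:2610.35277, 2026.
\bibitem{doddington} G.~Doddington, W.~Liggett, A.~Martin, M.~Przybocki and D.~Reynolds, ``Sheep, goats, lambs and wolves: a statistical analysis of speaker performance in the NIST 1998 speaker recognition evaluation,'' \emph{ICSLP}, 1998.
\bibitem{auckenthaler} R.~Auckenthaler, M.~Carey and H.~Lloyd-Thomas, ``Score normalization for text-independent speaker verification systems,'' \emph{Digital Signal Processing}, vol.~10, 2000.
\bibitem{inuma} M.~Inuma, A.~Otsuka and H.~Imai, ``Theoretical framework for constructing matching algorithms in biometric authentication systems,'' arXiv:0904.1284, 2009.
\bibitem{campi} M.~C.~Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM Journal on Optimization}, vol.~19, 2008.
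\bibitem{bousquet} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' \emph{Conference on Learning Theory}, 2020.
\bibitem{kw} D.~J.~Kleitman and K.~J.~Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Mathematics}, vol.~41, 1982.
\bibitem{paninski} L.~Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Transactions on Information Theory}, vol.~54, 2008.
\bibitem{dgpp} I.~Diakonikolas, T.~Gouleakis, J.~Peebles and E.~Price, ``Sample-optimal identity testing with high probability,'' \emph{ICALP}, 2018.
\bibitem{greenwood} M.~Greenwood, ``The statistical study of infectious diseases,'' \emph{Journal of the Royal Statistical Society}, vol.~109, 1946.
\bibitem{janson} S.~Janson, ``Poisson approximation for large deviations,'' \emph{Random Structures and Algorithms}, vol.~1, 1990.
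\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We begin with a deterministic count. Let $V$ be a finite set, with a total order on its points and a total order $\prec$ on its unordered pairs. The \emph{first pair} of a subset is its $\prec$-smallest pair, and greedy matchings are formed using $\prec$.

Let $F$ be a matching in $V$, that is, a set of disjoint pairs. Let $W$ be the set of points it covers, and let $S=V\setminus W$. We call $F$ \emph{admissible} if every $f\in F$ satisfies the following.
\begin{enumerate}
\item[(A1)] $f\prec\{v,s\}$ for all $v\in f$ and $s\in S$.
\item[(A2)] At most $m-1$ pairs of the greedy matching of $S$ precede $f$.
\end{enumerate}

We divide any matching $F$ into \emph{clusters} by listing its points. The first pair of $W$, which need not belong to $F$, is the \emph{seed}. List its points as $v_1,v_2$, using the order on points. Given $v_1,\dots,v_k$, stop if these points form a union of pairs of $F$. Otherwise, take the earliest listed point $v$ whose partner in $F$ is unlisted, and let $v_{k+1}$ be the unlisted $w\in W$ for which $\{v,w\}$ is $\prec$-smallest. When the listing stops, the pairs of $F$ inside it form the first cluster. Delete them, and repeat to obtain the later clusters.

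The \emph{size} of a cluster is its number of pairs. A cluster of size $i$ induces, through its listing, a perfect matching of $\{1,\dots,2i\}$, which we call its \emph{pattern}. The stopping rule makes the pattern indecomposable. The clusters depend only on $F$ and on the orders within $W$.

\begin{lemma}[Counting admissible matchings]\label{lem:count}
The number of admissible matchings whose clusters have sizes $i_1,\dots,i_h$, in this order, is at most $\binom{m+h-1}{h}I_{i_1}\cdots I_{i_h}$.
\end{lemma}

\begin{proof}
Fix such an $F$. Let $W_a$ be the set of points in clusters $a,\dots,h$. The seed $e_a$ of cluster $a$ is the first pair of $W_a$, so $e_1\prec\dots\prec e_h$. Let $g_1\prec g_2\prec\cdots$ be the greedy matching of $S$, and put $S_b=S\setminus(g_1\cup\dots\cup g_b)$. Let $b_a$ be the number of greedy pairs that precede $e_a$, and put $b_0=0$. Since $e_a\preceq f$ for every $f\in F$ inside $W_a$, condition (A2) gives
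\[
0\le b_1\le\dots\le b_h\le m-1.
\]
There are $\binom{m+h-1}h$ such sequences. It therefore suffices to recover $F$ from $(b_1,\dots,b_h)$ and the $h$ patterns, without knowing $S$.

Suppose that the set $W_a\cup S_{b_{a-1}}$ is known. This holds for $a=1$, where the set is $V$. We show how to recover cluster $a$ and the set $W_{a+1}\cup S_{b_a}$.

Let $b_{a-1}\le b\le b_a$. The first pair of $W_a\cup S_b$ cannot join a point $v\in W_a$ to a point of $S_b$, because by (A1) the pair of $F$ containing $v$ comes earlier, and it lies in $W_a$. The first pair is thus the earlier of $e_a$ and $g_{b+1}$, or $e_a$ if $g_{b+1}$ does not exist. It equals $g_{b+1}$ when $b<b_a$, and $e_a$ when $b=b_a$. Hence, by deleting the first pair $b_a-b_{a-1}$ times in succession, we obtain $U=W_a\cup S_{b_a}$. The first pair of $U$ is $e_a$, which gives $v_1$ and $v_2$.

Now suppose that $v_1,\dots,v_k$ are known and $k<2i_a$. The pattern identifies the earliest listed point $v$ whose partner is unlisted. This partner lies in $W_a$, and by (A1) its pair with $v$ precedes $\{v,s\}$ for every $s\in S$. The unlisted $w\in U$ with the $\prec$-smallest pair $\{v,w\}$ therefore lies in $W_a$, so it is $v_{k+1}$. We recover the whole listing in this way, and the pattern then gives the pairs of the cluster. Deleting these points from $U$ leaves $W_{a+1}\cup S_{b_a}$.
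\end{proof}

\begin{lemma}[Large clusters contain smaller ones]\label{lem:sub}
Let $L\ge1$. If $F$ has a cluster of size greater than $L$, then some $L+1$ pairs of $F$, regarded as a matching on their own, form a single cluster.
\end{lemma}

\begin{proof}
Follow the listing of the large cluster. The seed meets at most two pairs of $F$, and each later point meets at most one new pair. So for some $k\ge2$, the points $v_1,\dots,v_k$ meet exactly $L+1$ pairs. Let $F'$ consist of these pairs. The seed and each of $v_3,\dots,v_k$ were chosen as minimizers over a set containing the points of $F'$, and they all lie among those points. Their partners are the same in $F$ and $F'$. By induction, the listing for $F'$ also begins with $v_1,\dots,v_k$. Its first cluster thus meets every pair of $F'$, and so equals $F'$.
\end{proof}

To apply these lemmas to data, attach independent uniform tags to all points and all pairs. Order the points by their tags. Order the pairs by distance, using their tags to break ties.

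\begin{lemma}[Acceptance of several test pairs]\label{lem:prob}
Draw $j$ test pairs from $P\otimes P$, independently of each other and of the calibration set, and let $i_1+\dots+i_h=j$. The probability that $\T_m$ accepts all of them and that their clusters have sizes $i_1,\dots,i_h$ is at most
\[
\frac{2^jj!\,n!}{(n+2j)!}\binom{m+h-1}h\prod_{a=1}^hI_{i_a}\ \le\ \frac{j!}{N^j}\binom{m+h-1}h\prod_{a=1}^hI_{i_a}.
\]
\end{lemma}

\begin{proof}
Let $V$ index all $n+2j$ points. If all test pairs are accepted, then the strict inequalities in \eqref{eq:rule} show that they form an admissible matching. The law of the points and tags is invariant under permutations of $V$. Hence each of the $(n+2j)!/(2^jj!\,n!)$ matchings of size $j$ has the same probability of being admissible with the given cluster sizes. Lemma~\ref{lem:count} bounds the sum of these probabilities. The second inequality follows from $(n+2j)!/n!\ge(2N)^j$.
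\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Every perfect matching of $\{1,\dots,2i\}$ splits uniquely into consecutive indecomposable blocks. With $I(z)=\sum_{i\ge1}I_iz^i$, this gives the identity of formal power series
\[
\frac1{1-I(z)}=\sum_{i\ge0}\frac{(2i)!}{2^ii!}z^i.
\]
The moment $\E[R(\T_m)^j]$ is the probability that $j$ independent test pairs are all accepted. Sum Lemma~\ref{lem:prob} over all sequences of cluster sizes, and use $\sum_{h\ge0}\binom{m+h-1}hu^h=(1-u)^{-m}$. This yields
\[
\E[R(\T_m)^j]\le\frac{2^jj!\,n!}{(n+2j)!}\,[z^j]\,(1-I(z))^{-m}
=\sum_{j_1+\dots+j_m=j}\frac{j!}{j_1!\cdots j_m!}\cdot\frac{n!\prod_a(2j_a)!}{(n+2j)!}.
\]
The last fraction is the Dirichlet moment $\E[\prod_aD_a^{2j_a}]$. By the multinomial theorem, the sum equals $\E[(D_1^2+\dots+D_m^2)^j]$. For $j=1$ it equals $m/N$.

For the equality statement, let $X_{(1)}<X_{(2)}$ be the two smallest calibration points. Then $\rhat_1=X_{(2)}$ and $\rho(x)=\max(x,X_{(1)})$. A pair is accepted exactly when $\max(x,x')<X_{(1)}$. So $R(\T_1)=X_{(1)}^2$, which has the law of $D_1^2$.
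\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The first claim follows from Markov's inequality and $\E[D_1^{2j}]=\binom{n+2j}{2j}^{-1}\le(2j)!/n^{2j}$. For the second, put $x=n\sqrt\alpha$ and take an even $k\ge2$ with $|k-x|\le1$. Using $k!\le e\sqrt k(k/e)^k$ and $\log(k/x)\le k/x-1$, we obtain
\[
\frac{k!}{x^k}\le e\sqrt k\exp\Big\{-x+\frac{(k-x)^2}x\Big\}\le e^{3/2}\sqrt{1+x}\,e^{-x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $Q=NR(\T_m)$, and let $\mathcal C$ denote the calibration set with its tags. Given $\mathcal C$, draw a Poisson number of test pairs, with mean $\theta Q$, independently from $P\otimes P$ conditioned on acceptance. If $Q=0$, draw none. Give the test points, and all pairs among them, fresh tags. Let $\psi$ be the conditional probability, given $\mathcal C$, that the test pairs have a cluster of size greater than $L$. Considering the cases $Q\ge q$ and $Q<q$ shows that
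\begin{equation}\label{eq:split}
\ind{Q\ge q}\le e^{\theta(Q-q)}(1-\psi)+\psi.
\end{equation}

Let $A_j$ be the event that $j$ unconditioned test pairs are all accepted and have no cluster of size greater than $L$. Expanding the Poisson distribution gives
\[
e^{\theta Q}(1-\psi)=\sum_{j\ge0}\frac{(\theta N)^j}{j!}\,\PP(A_j\mid\mathcal C).
\]
By Lemma~\ref{lem:prob}, the expectation of this sum is at most
\[
\sum_{h\ge0}\binom{m+h-1}h\Big(\sum_{i=1}^LI_i\theta^i\Big)^h=\Big(1-\sum_{i=1}^LI_i\theta^i\Big)^{-m}.
\]
By Lemma~\ref{lem:sub}, $\psi$ is at most the conditional expected number of sets of $L+1$ drawn pairs that form a single cluster on their own. This number is $(\theta N)^{L+1}\PP(B\mid\mathcal C)/(L+1)!$, where $B$ is the event that $L+1$ unconditioned test pairs are all accepted and form a single cluster. Lemma~\ref{lem:prob} with $h=1$ gives $\E[\psi]\le mI_{L+1}\theta^{L+1}$. Taking expectations in \eqref{eq:split} proves \eqref{eq:tail}.

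For \eqref{eq:explicit}, take
\[
\ell=\big\lceil\sqrt{m/\tau}+2\tau\big\rceil,\qquad L=\ell-1,\qquad\theta=\frac1{e\ell},\qquad q=m+20m\theta+\frac\tau\theta.
\]
Since $\tau\ge\log2$, we have $\ell\ge3$ and $\theta\le1/8$. The inequality of arithmetic and geometric means gives $I_i\le1\cdot3\cdots(2i-1)\le i^i$. Therefore
\[
u:=\sum_{i=1}^LI_i\theta^i\le\theta+\theta^2\sum_{i\ge2}i^2e^{-(i-2)}\le\theta+13\theta^2\le\frac{21}8\theta<\frac12,
\]
and $-\log(1-u)\le u+u^2\le\theta+20\theta^2$. The first term of \eqref{eq:tail} is thus at most $e^{-\tau}$. The second is at most $me^{-\ell}\le e^{-\tau}$, because $\log m=\log(m/\tau)+\log\tau\le\sqrt{m/\tau}+\tau$. The two terms sum to at most $\delta$. Finally,
\[
q-m\le(20/e+e)\sqrt{m\tau}+2e\tau^2+e\tau\le11\sqrt{m\tau}+10\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $X_{(i)}$ denote the order statistics. Suppose that $x<X_{(1)}-n^{-2}$ and $X_{(1)}<x'<X_{(m)}$. Then $d(x,x')<X_{(1)}$, while every pair not containing $x$ has distance at least $X_{(1)}$. Also, $d(x,X_i)\le d(x,x')$ only if $X_i\le x'$, which holds for at most $m-1$ indices. So $(x,x')$ and $(x',x)$ are accepted, and
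\[
\frac{NR(\T_m^{\rm rank})}m\ge\big(nX_{(1)}-n^{-1}\big)_+\cdot\frac{n(X_{(m)}-X_{(1)})}m.
\]
The first factor converges in law to a standard exponential variable. The second converges to one in probability, since $X_{(m)}-X_{(1)}\sim{\rm Beta}(m-1,n-m+2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Consider the space $\X\times\{1,\dots,K\}$, with an independent uniform second coordinate and with distance $\infty$ between different batches. The rule \eqref{eq:rule} on this space can accept only if both test points fall in the same batch $\kappa$, which has probability $K^{-2}$ for each $\kappa$. Its risk is therefore $R(\T_{m,K})/K$. This proves the first claim.

Let $\nu$ be the number of greedy pairs with distance at most $r$. We bound it by the standard argument for disjoint occurrences; see \cite{janson}. The number of sets of $j$ disjoint calibration pairs, each within a batch and at distance at most $r$, is at least $\binom\nu j$ and has expectation at most $\mu^j/j!$. Hence $\E[(1+\theta)^\nu]\le e^{\theta\mu}$ for $\theta\ge0$. If $\mu=0$, then $\nu=0$ almost surely. Otherwise, taking $1+\theta=m/\mu$ gives
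\[
\PP(\rhat_m\le r)=\PP(\nu\ge m)\le\exp\{m-\mu+m\log(\mu/m)\}\le\exp\Big\{-\frac{(m-\mu)^2}{2m}\Big\}.
\]
If $\rhat_m>r$, a pair with $d(x,x')\le r$ passes in batch $\kappa$ unless some point of that batch lies within distance $r$ of $x$ or of $x'$. Both marginals of $G$ are $P$, so the power is at least $G(d\le r)-\Delta$, where
\[
\Delta=\frac2K\sum_{i=1}^nP\{x:d(x,X_i)\le r\}.
\]
This variable has expectation $2na/K$.
\end{proof}

In the lower bounds below, we use the fact that if $P'=(1-p)P+pP''$, then any event determined by the output of a procedure satisfies
\begin{equation}\label{eq:contam}
\PP_{P'}(\mathcal E)\ge(1-p)^n\,\PP_P(\mathcal E).
\end{equation}
We write $P_{z,p}$ for the mixture in which $P''$ is the point mass at $z$.

\begin{proof}[Proof of Theorem~\ref{thm:smallest}]
(a) Let $P$ be uniform on $[0,1]$, let $d(x,x')=\ind{x\ne x'}$, and let $G$ be the law of $(X,X)$ with $X\sim P$. This population is separated. Fix $p\in(\sqrt\alpha,1)$. A rule with $\T(z,z)=1$ has risk at least $p^2>\alpha$ under $P_{z,p}$. Validity and \eqref{eq:contam} give $\PP_P(\T(z,z)=1)\le\delta(1-p)^{-n}$. Integrating over $z$ and letting $p\downarrow\sqrt\alpha$ proves the inequality.

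Power one thus requires $n\ge\log\delta/\log(1-\sqrt\alpha)$. Conversely, Corollary~\ref{cor:one} shows that $\T_1$ is valid once $n\sqrt\alpha\ge\log(1/\delta)+\frac12\log\log(1/\delta)+O(1)$. On a separated population, almost surely $\rhat_1>r$ and $\rho(x)>r$ for $P$-almost every $x$, so $\T_1$ has power one.

(b) Let $\X=([0,1]\times\{0,1\})\cup\{*\}$. Put distance $1$ between $(u,0)$ and $(u,1)$ for each $u$, and between $*$ and every other point. Put distance $2$ between all other distinct points. This defines a metric. Let $P$ be uniform on $[0,1]\times\{0,1\}$, and let $G$ pair $(u,b)\sim P$ with $(u,1-b)$. This population is separated. A threshold rule has power one if it accepts distance $1$, and power zero otherwise. In the first case its risk under $P_{*,p}$ is at least $1-(1-p)^2$. By \eqref{eq:contam}, $\E[\beta(\T)]\le\delta(1-p)^{-n}$ whenever $(1-p)^2<1-\alpha$. Let $1-p\uparrow\sqrt{1-\alpha}$.
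\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $\tau=\log(2/\delta)\le2t$ and $q_0=2000(\tau/\epsilon^2+\tau^2/\epsilon)$. Suppose that
\begin{equation}\label{eq:n}
n\ge\sqrt{2q_0/\alpha}+64q_0/\epsilon.
\end{equation}
Put $K=\lfloor\alpha N/q_0\rfloor\ge1$, $q=\alpha N/K\in[q_0,2q_0]$ and $m=\lfloor(1-\epsilon/2)q\rfloor$. Then $1\le m\le n/2$. Each of $11\sqrt{m\tau}$ and $10\tau^2$ is at most $\epsilon q/4$. By \eqref{eq:explicit} and Proposition~\ref{prop:power}, $R(\T_{m,K})\le Kq/N=\alpha$ with probability at least $1-\delta$.

Choose $r$ with $(P\otimes P)(d\le r)\le(1-\epsilon)\alpha$ and $G(d\le r)\ge\beta^*((1-\epsilon)\alpha)-\epsilon/2$. In Proposition~\ref{prop:power} we then have $\mu\le(1-\epsilon)q$, so $m-\mu\ge\epsilon q/4$. The exceptional probability is at most $e^{-\epsilon^2q/32}\le1/4$. Moreover,
\[
\E[\Delta]\le2nq/N\le8q_0/n\le\epsilon/8,
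\]
so $\PP(\Delta>\epsilon/2)\le1/4$. The procedure is therefore $\epsilon$-efficient.

The right side of \eqref{eq:n} has the order claimed for general $\alpha$. When $\alpha\le\epsilon^4/t^2$, we have $t/\epsilon^3\le\sqrt t/(\epsilon\sqrt\alpha)$ and $t^2/\epsilon^2\le t/\sqrt{\epsilon\alpha}$, so the additive term can be absorbed.

\medskip
\emph{A hard population.} Now assume $\alpha\le\epsilon^4/t^2$, and note that $t\ge4\log2$. Let $J=\lceil1/((1-\epsilon)\alpha)\rceil$, so that $1\le\alpha J\le1+2\epsilon$. Let $P$ be uniform on $\{1,\dots,J\}$, let $d(x,x')=\ind{x\ne x'}$, and let $G$ be the law of $(X,X)$. Then $\beta^*((1-\epsilon)\alpha)=1$. Fix a valid and $\epsilon$-efficient procedure. The event
\[
\mathcal E=\Big\{\sum_{x=1}^J\T(x,x)\ge(1-\epsilon)J\Big\}
\]
satisfies $\PP_P(\mathcal E)\ge1/2$. We use it to prove two lower bounds on $n$.

\medskip
\emph{First term.} Let $J'=\lfloor(1-4\epsilon)J\rfloor$ and $\gamma=1-J'/J$. Since $1/J\le\epsilon$, we have $4\epsilon\le\gamma\le5\epsilon\le1/4$, and hence $\gamma(1-\gamma)\ge3\epsilon$. On $\mathcal E$, the risk under the uniform distribution on any set of $J'$ points is at least
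\[
\frac{J'-\epsilon J}{J'^2}=\frac1J\Big(1+\frac{\gamma(1-\gamma)-\epsilon}{(1-\gamma)^2}\Big)>\frac{1+2\epsilon}J\ge\alpha.
\]
Let $\bar P$ be the law of a sample obtained by choosing such a set uniformly at random and then drawing $n$ independent uniform points from it. By validity, $\mathcal E$ has probability at most $\delta$ under $\bar P$. The data processing inequality gives
\[
{\rm KL}(P^n\,\|\,\bar P)\ge t/2-\log2\ge t/4.
\]
Suppose that $n\le J'/2$, and that the first $i$ observations take $k\le i$ distinct values. The next observation is a repeat with probability $k/J$ under $P^n$ and $k/J'$ under $\bar P$. Under both laws, it is uniform on the old values if it is a repeat, and uniform on the unseen values otherwise. Bounding the binary divergence by the chi-squared divergence, the conditional divergence is at most
\[
\frac{(k/J'-k/J)^2}{(k/J')(1-k/J')}\le\frac{2\gamma^2i}{J'}.
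\]
The first observation is uniform under both laws, so the chain rule gives ${\rm KL}(P^n\|\bar P)\le\gamma^2n^2/J'$. Using $J'\ge3/(4\alpha)$ and $\alpha^{-1/2}\ge t/\epsilon^2$, we conclude that
\[
n\ge\min\Big(\frac{J'}2,\ \frac{\sqrt{tJ'}}{2\gamma}\Big)\ge\frac{\sqrt t}{12\,\epsilon\sqrt\alpha}.
\]

\medskip
\emph{Second term.} On $\mathcal E$, at least half of the points $z$ satisfy $\T(z,z)\ge1/2$. Hence, for some fixed $z$, the event $\mathcal E_z=\mathcal E\cap\{\T(z,z)\ge1/2\}$ has $\PP_P(\mathcal E_z)\ge1/4$. Let $p=4\sqrt{\epsilon\alpha}$, which is at most $\epsilon$. On $\mathcal E_z$, the risk under $P_{z,p}$ is at least
\[
(1-p)^2\,\frac{1-\epsilon}J+\frac{p^2}2\ge(1-5\epsilon)\alpha+8\epsilon\alpha>\alpha.
\]
Validity and \eqref{eq:contam} give $\delta\ge(1-p)^n/4\ge e^{-2pn}/4$. So $2pn\ge t-\log4\ge t/2$, that is, $n\ge t/(16\sqrt{\epsilon\alpha})$. Averaging the two lower bounds proves the theorem with $c=1/32$.
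\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
Draw $j$ independent test pairs. Sort all $n+2j$ points by the distance to their nearest neighbor among the others, breaking ties by their tags. Suppose that all test pairs are accepted, and let $r<\rhat_1/2$ be the largest of their distances. Every test point has a neighbor within distance $r$. No two calibration points are within distance $2r$ of each other. By the triangle inequality, each test point is thus within distance $r$ of at most one calibration point. So at most $4j$ points have a neighbor within distance $r$, and all $2j$ test points occupy places among the first $4j$. By exchangeability,
\[
\E[R(\T)^j]\le\binom{4j}{2j}\binom{n+2j}{2j}^{-1}\le4^{2j}\,\E[D_1^{2j}].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuples}]
Fix $n+kj$ indexed points and order their $k$-subsets by score, breaking ties arbitrarily. A \emph{placement} fills the cells of a $j\times k$ array with distinct points. Let $f_a$ be the set of points in row $a$, and let $S$ be the set of unplaced points. Call the placement admissible if each $f_a$ is the first $k$-subset of $S\cup f_a$.

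We describe an admissible placement one cell at a time. Let $a$ be the first row with an undescribed cell. Delete the described points of all other rows, and let $g$ be the first $k$-subset of the remaining points. The description so far determines $g$. Since $f_a$ remains, $g$ equals or precedes $f_a$. If $g$ contained no placed but undescribed point, it would be a subset of $S\cup f_a$ different from $f_a$, contradicting admissibility. So $g$ contains such a point, and we record its position in $g$ and its cell.

There are thus at most $k^{kj}(kj)!$ admissible placements, out of $(n+kj)!/n!$ placements in total. If $j$ test tuples are all accepted, they form an admissible placement. By exchangeability,
\[
\E[R(\T)^j]\le k^{kj}\binom{n+kj}{kj}^{-1}=\E[(kD_1)^{kj}].
\]
Take $j=\lceil\log(1/\delta)/k\rceil$, so that $\log(1/\delta)\le kj\le\log(1/\delta)+k$. Markov's inequality and the assumption on $n$ give
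\[
\PP(R(\T)>\alpha)\le\Big(\frac{k\cdot kj}{n\alpha^{1/k}}\Big)^{kj}\le e^{-kj}\le\delta.\qedhere
\]
\end{proof}

\end{document}
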